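# The Exact Value of Time-Varying Decisions in Geometrically Decaying Dynamic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for decision-dependent learning in a geometrically decaying environment look for the best decision to hold forever. This paper asks how much lower the long-run loss can be for a decision-maker who keeps moving. For convex losses under mixture dominance, the largest possible advantage is determined exactly, for every dimension and epoch length. With unrestricted updates in dimension at least two, it equals
$$\frac{\lambda}{1+\lambda}\Big(\gamma\beta-\frac{\xi}{2}\Big)_+R^2 .$$
Here $\lambda$ is the decay rate, $\gamma$ is the sensitivity of the distribution map, $\beta$ and $\xi$ are the smoothness and strong convexity constants of the loss, and $R$ is the radius of the decision set. However strong the decision dependence, the advantage is zero when the retraining gradient field is conservative, and hence in dimension one. Schedules that are reversible in time, or that use only two decisions, also gain nothing. In contrast, a strongly convex risk does not preclude an advantage, and arbitrarily close to the threshold $2\gamma\beta=\xi$ every optimal schedule may be aperiodic.

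## 1 Introduction

A population needs time to react to a new price or classifier. Ray, Drusvyatskiy, Fazel and Ratliff (2022) study a model of this delay in which a fraction $1-\lambda$ of the population responds to the current decision at each step. Their algorithms hold each decision for an epoch, let the distribution settle, and converge to the *performative optimum*. This is the decision with the smallest expected loss at its own fixed point distribution.

An institution, however, pays its loss at every step and is not obliged to let the distribution settle. Consider a city that sets parking rates on two neighboring blocks. After each announcement, drivers are charged the new rates while many still behave according to the old ones. A suitable cycle of rates might keep this mismatch in the city's favor indefinitely. Any algorithm that converges to a fixed decision would then have linear regret against the cycle.

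We therefore ask when the performative optimum is optimal among all policies, and by how much it can be beaten otherwise. The two structural assumptions of Ray et al., geometric decay and mixture dominance, turn out to give an exact answer.

### 1.1 Contributions

- **Exact advantage** (Theorem 1). We find the largest advantage of any policy over the performative optimum, as a function of the epoch length and the problem constants. The bound covers nonlinear distribution maps and nonconvex risks. It is attained by a rotating decision in a location family.
- **Optimality of fixed decisions** (Section 3.2). The performative optimum cannot be beaten in the regime of Ray et al. It also cannot be beaten, at any sensitivity, if the retraining field is conservative.
- **Structure of profitable schedules** (Section 3.3). Whatever a schedule gains, its time reversal loses at least as much. Just beyond the threshold, optimal schedules can reproduce any dynamical system close to the identity.

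The main technical step pairs two applications of Jensen's inequality, one over past decisions and one over future decisions. For geometric weights, the resulting errors add up to exactly the variance of the schedule times $\gamma\beta$.

### 1.2 Related work

**Performative prediction.** Perdomo et al. (2020) introduced the framework. Miller et al. (2021) introduced mixture dominance and proved that it makes the risk $(\xi-2\gamma\beta)$-strongly convex when this number is positive. The geometric model is due to Brown et al. (2022), who define optimality through fixed decisions. Ray et al. (2022), Izzo et al. (2022), Liu et al. (2024) and He et al. (2025) also minimize the steady-state risk. Kumar et al. (2023) bound regret against the best fixed decision.

The closest work in this literature is that of Tsoy et al. (2025). They compute optimal discounted paths for a scalar binary model with squared loss, and find oscillation when the loss is charged before the population responds. We know of no earlier sharp bound on the advantage for general convex losses.

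**Periodic control.** The comparison of periodic and steady operation is classical. Bittanti et al. (1973) give a local frequency test, and our calculations for quadratic examples are instances of it. Steady operation is optimal for linear dynamics with *jointly* convex costs, and more generally under dissipativity (Angeli et al., 2012). Our costs are only *separately* convex, and our bounds are global. Estimating a cost through a line integral goes back to Miele (1962).

**Economic dynamics.** Hartl (1987) proved monotonicity of optimal continuous-time paths with a scalar state. Here time is discrete, and the state is a measure even when $d=1$. Magill (1979) identified asymmetry as a source of optimal cycles. Theorem 3 adapts a device of Boldrin and Montrucchio (1986) and Mañé (1992), who make prescribed dynamics optimal by penalizing deviations from them. What we add is that this works under mixture dominance, arbitrarily near the threshold.

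## 2 Preliminaries

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal X\subseteq R\mathbb B$ be compact and convex. Each $x\in\mathcal X$ induces a probability measure $\mathcal D(x)$ on a metric space $\mathcal Z$. All measures have finite first moments, and $W_1$ denotes the Wasserstein-1 distance. Define
$$F(x,y)=\mathbb E_{z\sim\mathcal D(y)}\ell(x,z),\qquad \mathcal L(x)=F(x,x),\qquad S(x)=\mathbb E_{z\sim\mathcal D(x)}\nabla_x\ell(x,z).$$
We call $S$ the *retraining field*, since repeated gradient descent moves along $-S$.

**Assumption 1 (Standing).** The following hold on $\mathcal X$.

a. The loss $\ell(x,z)$ is $C^1$ in $x$ and $L$-Lipschitz in $z$.

b. The map $z\mapsto\nabla_x\ell(x,z)$ is $\beta$-Lipschitz.

c. The loss is $\xi$-strongly convex in $x$, where $\xi\ge0$.

d. $W_1(\mathcal D(x),\mathcal D(x'))\le\gamma\|x-x'\|$.

**Assumption 2 (Mixture Dominance).** For each $x\in\mathcal X$, the function $F(x,\cdot)$ is convex.

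These assumptions follow from Assumptions 1 and 2 of Ray et al. They make $\mathcal L$ and $S$ continuous, but $\mathcal L$ need not be convex. Let $x^*$ minimize $\mathcal L$, and put $\mathcal L^*=\mathcal L(x^*)$. The next assumption only names two constants, since it is vacuous for $\alpha=0$ and $\omega=\infty$.

**Assumption 3 (Growth and Circulation).** There are $\alpha\ge0$ and $\omega\in[0,\infty]$ such that:

a. $\mathcal L(x)\ge\mathcal L^*+\frac\alpha2\|x-x^*\|^2$ for all $x\in\mathcal X$.

b. The line integral of $S$ around any triangle in $\mathcal X$ has absolute value at most $2\omega$ times its area.

If $S$ is $C^1$, Stokes' theorem allows $\omega=\frac12\sup_{\mathcal X}\|\nabla S-\nabla S^\top\|_{\rm op}$. If $S$ is a gradient, one may take $\omega=0$.

Fix $\lambda\in(0,1)$ and an epoch length $n\ge1$. A *schedule* $\mathbf x=(x_1,\dots,x_N)$ holds each decision for $n$ steps, so $n=1$ imposes no restriction. Starting from $p_0$, the distributions and the total loss are
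$$p_t=\lambda p_{t-1}+(1-\lambda)\mathcal D(x_{\lceil t/n\rceil}),\qquad C_N(\mathbf x)=\sum_{t=1}^{nN}\mathbb E_{z\sim p_t}\ell(x_{\lceil t/n\rceil},z).$$
The loss is evaluated after the update, as in the algorithms of Ray et al.

**Definition 1.** The *advantage* at epoch length $n$ is
$$\Delta_n=\mathcal L^*-\liminf_{N\to\infty}\frac1{nN}\inf_{\mathbf x\in\mathcal X^N}C_N(\mathbf x).$$

Our lower bounds on $C_N$ hold for every sequence. They therefore apply to the expected loss of randomized and adaptive policies, including policies that know $\ell$ and $\mathcal D$.

Throughout, we write
$$\tau=\frac{\lambda}{1-\lambda},\qquad q=\lambda^n,\qquad s=\frac1n\sum_{i=1}^n\lambda^i=\frac{\tau(1-q)}{n},\qquad \rho_n=\frac{s}{1+q}.$$
Thus $\rho_1=\lambda/(1+\lambda)$. Convexity of $i\mapsto\lambda^i$ gives $s\le(\lambda+q)/2$, so $\rho_n<1/2$.

Extend each schedule periodically to $k\in\mathbb Z$, and let $\operatorname{avg}$ denote the average over one period. Put $\bar x=\operatorname{avg}x_k$ and $V=\operatorname{avg}\|x_k-\bar x\|^2$, so that $V\le R^2$. Define
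$$J(\mathbf x)=\operatorname{avg}\Big[(1-s)\mathcal L(x_k)+s\sum_{j\ge1}(1-q)q^{j-1}F(x_k,x_{k-j})\Big].$$

**Lemma 1 (Periodization).** Suppose that Assumption 1 holds, and let $B=\tau L\max_{x\in\mathcal X}W_1(p_0,\mathcal D(x))$. Every schedule satisfies $|C_N(\mathbf x)-nNJ(\mathbf x)|\le B$. Consequently,
$$\Delta_n=\mathcal L^*-\inf_{N,\mathbf x}J(\mathbf x)\ge0.$$

See Appendix A for the proof.

## 3 Schedules & Long-Run Loss Analysis

### 3.1 The Exact Advantage

Two separate mechanisms limit the advantage. The first depends on the sensitivity of the population.

**Lemma 2 (Sensitivity bound).** Under Assumptions 1 and 2, every schedule satisfies
$$J(\mathbf x)\ge(1-\rho_n)\operatorname{avg}\mathcal L(x_k)+\rho_n\Big[\mathcal L(\bar x)-\Big(\gamma\beta-\frac\xi2\Big)V\Big].$$

The second does not involve $\gamma$ or $\beta$. The geometric average of past decisions traces a closed polygon, and any savings must come from the circulation of $S$ around it.

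**Lemma 3 (Circulation bound).** Under Assumptions 1–3 with $\omega<\infty$, every schedule satisfies
$$J(\mathbf x)\ge\mathcal L^*-\frac V2\Big[\rho_n\Big(\sqrt{4\omega^2+(\xi-\alpha)^2}-\xi\Big)-(1-\rho_n)\alpha\Big].$$

Together, the two bounds are exact.

**Theorem 1.** Suppose that Assumptions 1–3 hold, and set
$$\kappa=\min\Big\{2\gamma\beta,\ \sqrt{4\omega^2+(\xi-\alpha)^2}\Big\}.$$
Then
$$\Delta_n\le\frac{R^2}{2}\Big[\rho_n(\kappa-\xi)-(1-\rho_n)\alpha\Big]_+,\qquad \rho_n=\frac{\lambda}{n(1-\lambda)}\cdot\frac{1-\lambda^n}{1+\lambda^n}.\tag{1}$$
For every $d\ge2$ and all constants that make the right side positive, equality holds for an instance on $\mathcal X=R\mathbb B$ with a quadratic loss and a location family $z=\zeta+Ax$.

Appendix B proves these three statements. Taking $n=1$, $\alpha=0$ and $\omega=\infty$ gives the formula in the abstract. In dimension one, $\omega=0$ and the advantage is zero.

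The extremal schedule rotates the decision by a fixed angle in each epoch. The extremal instance has risk $\mathcal L(x)=\frac\alpha2\|x\|^2$, so even a perfectly conditioned risk can hide a profitable cycle. Long epochs remove the advantage slowly: $\rho_n$ decays like $1/n$, although the mixing error at the end of an epoch decays like $\lambda^n$.

Ray et al. take $\beta$ to be the joint Lipschitz constant of $\nabla_{x,z}\ell$. In the extremal instance that constant is at most $\beta+\xi$. Letting $\gamma\to0$ with $\gamma\beta$ fixed shows that (1) is sharp under their convention too, as a function of the product.

### 3.2 Optimality of Fixed Decisions

**Corollary 1 (Main result for fixed decisions).** Suppose that Assumptions 1–3 hold, together with one of the following:

a. $\lambda(2\gamma\beta-\xi)\le\alpha$, which includes the case $2\gamma\beta\le\xi$.

b. $S$ is a gradient field, which includes the case $d=1$.

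Then every policy has expected total loss at least $T\mathcal L^*-B$ over $T$ steps.

This follows from Lemma 1 and Theorem 1 with $n=1$, taking $\alpha=\omega=0$ in case (b). By Theorem 1, the threshold in (a) is exact for $d\ge2$. Among conditions on a smooth retraining field alone, (b) cannot be weakened.

**Proposition 1.** Let $S$ be any smooth vector field with nonzero circulation around some triangle in $\mathcal X$. For every $\lambda\in(0,1)$, it is the retraining field of an instance that satisfies Assumptions 1 and 2, has a strongly convex risk, and has $\Delta_1>0$.

Ray et al. work in the regime $\alpha=\xi-2\gamma\beta>0$. There, regret against the best policy is equivalent to regret measured at the fixed point distributions.

**Corollary 2 (Main result for regret).** Suppose that Assumptions 1–3 hold with $2\gamma\beta\le\xi$ and $\alpha>0$. Let $n=1$ and $\mathcal R=\sum_{k=1}^N(\mathcal L(x_k)-\mathcal L^*)$. Every schedule satisfies
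$$\frac{\mathcal R}{1+\lambda}-2B\ \le\ C_N(\mathbf x)-\inf_{\mathbf x'}C_N(\mathbf x')\ \le\ \Big(1+\frac{4\lambda\gamma\beta}{\alpha}\Big)\mathcal R+2B.$$

The multiplicative constants stay bounded as $\lambda\to1$, and the decisions may change arbitrarily fast. Proposition 1 and Corollary 2 are proved in Appendix C.

### 3.3 Structure of Profitable Schedules

In this subsection $n=1$. Write $\mathbf x^{\rm rev}=(x_N,\dots,x_1)$.

**Theorem 2.** Under Assumptions 1 and 2, every schedule satisfies
$$J(\mathbf x)+J(\mathbf x^{\rm rev})\ge2\mathcal L^*.$$
In particular, $\mathbb E J(\mathbf x)\ge\mathcal L^*$ for a random schedule whose law is invariant under reversal. Moreover, $J(\mathbf x)\ge\mathcal L^*$ if $\mathbf x$ takes at most two values.

Independent randomization, stationary reversible Markov chains, and any pattern of one regular and one sale price vector therefore gain nothing in the long run. The schedules that do gain can be complicated.

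**Theorem 3.** Let $\mathcal X=\mathcal Z=\mathbb B$, and let $\mathcal D(y)$ be the point mass at $y$. For every $\lambda\in(0,1)$ and $\varepsilon>0$ there is $\eta>0$ with the following property.

Let $\Phi$ be a diffeomorphism of $\mathbb R^d$ with $\|\Phi-\mathrm{id}\|_{C^2}\le\eta$. Let $\Omega\subseteq\frac12\mathbb B$ be nonempty and compact, with $\Phi(\Omega)=\Omega$. Then there is a loss satisfying Assumptions 1 and 2 with $2\gamma\beta\le(1+\varepsilon)\xi$, for which the following are equivalent for every infinite sequence of decisions:

a. Its average loss converges to the optimal value $\mathcal L^*-\Delta_1$.

b. The population means $m_t=\mathbb E_{z\sim p_t}z$ satisfy
$$\frac1T\sum_{t=1}^T\Big(\|m_t-\Phi(m_{t-1})\|+\operatorname{dist}(m_t,\Omega)\Big)\to0.$$

Under a periodic schedule, $m_t$ approaches a periodic sequence. Hence no periodic schedule is optimal when $\Omega$ has no periodic point, as for a circle rotated by a small irrational multiple of $\pi$. After rescaling and a cutoff, the theorem also applies to a short time step of any smooth flow on a compact invariant set, including a chaotic one. Appendix D contains both proofs.

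## 4 Numerical Examples

All numbers below are evaluations of closed-form expressions.

**Effect of the Epoch Length.** Ray et al. estimate $\lambda\approx0.959$ per week for one block of the SFpark study. At this rate the coefficient in (1) is as follows.

| $n$ (weeks) | 1 | 8 | 52 | 260 |
|---|---|---|---|---|
| $\lambda^n$ | 0.959 | 0.715 | 0.113 | $2\cdot10^{-5}$ |
| $\rho_n$ | 0.490 | 0.485 | 0.358 | 0.090 |

Eight-week epochs leave the coefficient almost unchanged. Their occupancy loss $\|z-0.7\cdot\mathbf 1\|^2+\frac\nu2\|x\|^2$ has $S(x)=\nu x$, however, so fixed rates are optimal for that objective.

**Revenue with Cross Effects.** Let $\ell(x,z)=-\langle x,z\rangle$, with demand $z=\zeta+Ax$, and let $n=1$. If $A$ is symmetric, fixed prices are optimal by Corollary 1(b). Suppose instead that $x^*$ is interior and
$$A=\begin{pmatrix}-1&a\\0&-1\end{pmatrix},\qquad 0\le a<2.$$
Let $W(\theta)$ be the unimodular multiplier in (3) below. A nonconstant Fourier mode $ve^{ik\theta}$ of the schedule contributes $\operatorname{Re}[(1+\lambda W(\theta))c]/(1+\lambda)$ to $J(\mathbf x)-\mathcal L(\bar x)$, where $c=-\bar v^\top Av$. Thus $\Delta_1>0$ exactly when $\operatorname{Re}c<\lambda|c|$ for some $v$, and in that case a small ellipse around $x^*$ is profitable.

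For unit vectors $v$, the values $c$ fill the disc with center $1$ and radius $a/2$. Cycling therefore beats all fixed prices if and only if
$$a>2\sqrt{1-\lambda^2}.$$
This threshold is about $0.57$ at $\lambda=0.959$, and about $0.24$ at $\lambda=0.993$, another of their estimates.

**Role of Mixture Dominance.** On $[-1,1]$, let $\mathcal D(y)$ be the point mass at $y$, and let $\ell(x,z)=\frac\xi2(x^2-z^2)+\beta z(x-z)$. Assumption 1 holds and $\mathcal L\equiv0$. Alternating between $\pm1$ gives $J=-2\lambda\beta/(1+\lambda)$, which is negative for every $\beta>0$. So both parts of Corollary 1, and Theorem 2, fail without Assumption 2.

## 5 Discussion and Future Directions

The steady-state objective of Ray et al. loses nothing in the long run in their regime, and formula (1) gives its exact worst-case cost outside that regime.

The timing of the loss matters for part of this picture. If the loss is charged before the update, then $s$ becomes $s/\lambda$. Lemma 2 and the extremal construction carry over, so for $\alpha=0$ and $\omega=\infty$ formula (1) remains exact with $\rho_n/\lambda$ in place of $\rho_n$. The circulation bound does not carry over. With point masses on $[-1,1]$ and $\ell(x,z)=xz$, alternation then has average loss $-(1-\lambda)/(1+\lambda)<0=\mathcal L^*$.

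We have not addressed how to learn a profitable schedule. Steady-state losses do not suffice, since the extremal instance has the same risk as its mirror image, which calls for the opposite rotation. The sample complexity of learning from transient losses is a natural next question.

## Appendix A. Technical Lemmas and Notation

**Notation.** Write $b=\gamma\beta$ and $\rho=\rho_n$. For a periodic sequence, let $\|a\|_N^2=\operatorname{avg}\|a_k\|^2$. For a function $G$ on $\mathcal X^2$ and $j\in\mathbb Z$, set
$$c_j(G)=\operatorname{avg}G(x_k,x_{k-j}),\qquad M_G=\sum_{j\ge1}(1-q)q^{j-1}c_j(G),\qquad J_G=(1-s)c_0(G)+sM_G.$$
Then $J(\mathbf x)=J_F$. The past and future averages
$$u_k=(1-q)\sum_{j\ge1}q^{j-1}x_{k-j},\qquad v_k=(1-q)\sum_{j\ge0}q^jx_{k+j}$$
lie in $\mathcal X$ and have mean $\bar x$. Put $\tilde x_k=x_k-\bar x$ and $w_k=(1+q)(u_k-\bar x)-q\tilde x_k$. The definitions give
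$$u_{k+1}=qu_k+(1-q)x_k,\qquad (1-s)x_k+su_k=\bar x+(1-\rho)\tilde x_k+\rho w_k.\tag{2}$$

**Technical Lemmas.** The first lemma collects the identities that are special to geometric weights.

**Lemma 4.** We have $\|w\|_N^2=V$ and
$$\|x-v\|_N\|x-u\|_N+\|v-\bar x\|_N\|u-\bar x\|_N=V.$$

*Proof.* On the Fourier mode $e^{ik\theta}$, the maps from $x$ to $u$, $v$, $x-u$ and $x-v$ act by the respective multipliers
$$\frac{(1-q)e^{-i\theta}}{1-qe^{-i\theta}},\qquad\frac{1-q}{1-qe^{i\theta}},\qquad\frac{1-e^{-i\theta}}{1-qe^{-i\theta}},\qquad\frac{q(1-e^{i\theta})}{1-qe^{i\theta}}.$$
By Parseval's identity, $\|v-\bar x\|_N=\|u-\bar x\|_N$ and $\|x-v\|_N=q\|x-u\|_N$. Since
$$q|1-e^{-i\theta}|^2+(1-q)^2=|1-qe^{-i\theta}|^2,$$
we also have $q\|x-u\|_N^2+\|u-\bar x\|_N^2=V$. Finally, the map $\tilde x\mapsto w$ has multiplier
$$W(\theta)=\frac{e^{-i\theta}-q}{1-qe^{-i\theta}},\tag{3}$$
which has modulus one. ∎

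Being a Möbius image of $e^{-i\theta}$, the multiplier $W(\theta)$ takes every value on the unit circle. The next lemma is a two-sequence form of the convexity argument of Miller et al. (2021).

**Lemma 5.** Under Assumptions 1 and 2, the function $G(x,y)=F(x,y)-\frac\xi2\|x-\bar x\|^2$ is convex in each argument. It satisfies
$$|G(x,y)-G(x',y)-G(x,y')+G(x',y')|\le b\|x-x'\|\|y-y'\|,\tag{4}$$
and so does $F$. Moreover,
$$\operatorname{avg}G(v_k,u_k)\ge G(\bar x,\bar x)-b\|v-\bar x\|_N\|u-\bar x\|_N.$$

*Proof.* Convexity restates Assumptions 1(c) and 2. By Assumption 1(b), the function $z\mapsto\ell(x,z)-\ell(x',z)$ is $\beta\|x-x'\|$-Lipschitz. Assumption 1(d) and the dual form of $W_1$ give (4) for $F$, and hence for $G$. In particular,
$$G(v_k,u_k)\ge G(v_k,\bar x)+G(\bar x,u_k)-G(\bar x,\bar x)-b\|v_k-\bar x\|\|u_k-\bar x\|.$$
Average over $k$. Apply Jensen's inequality to the first two terms on the right and Cauchy–Schwarz to the last. ∎

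**Proof of Lemma 1.** Put $\nu_k=\sum_{j\ge1}(1-q)q^{j-1}\mathcal D(x_{k-j})$. If the process starts at $\nu_1$, it enters epoch $k$ at $\nu_k$. At step $i$ of that epoch it equals $\lambda^i\nu_k+(1-\lambda^i)\mathcal D(x_k)$. Its total loss is therefore exactly $nNJ(\mathbf x)$.

Starting at $p_0$ instead changes the distribution at time $t$ by $\lambda^t(p_0-\nu_1)$. This changes the expected loss by at most $\lambda^tL\max_xW_1(p_0,\mathcal D(x))$, and summing over $t\ge1$ gives $B$.

Repeating a schedule does not change $J$, which gives the formula for $\Delta_n$. The constant schedule $x^*$ shows that $\Delta_n\ge0$. ∎

## Appendix B. Proofs for the Exact Advantage

### B.1 Proof of Lemma 2

Let $G$ be as in Lemma 5. Convexity in the second argument gives
$$M_G\ge\operatorname{avg}G(x_k,u_k).$$
Shifting the index and using convexity in the first argument gives
$$(1-q)c_0(G)+qM_G=\operatorname{avg}\sum_{j\ge0}(1-q)q^jG(x_{k+j},x_k)\ge\operatorname{avg}G(v_k,x_k).$$
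By (4),
$$G(x_k,u_k)+G(v_k,x_k)\ge G(x_k,x_k)+G(v_k,u_k)-b\|x_k-v_k\|\|x_k-u_k\|.$$
Add the first two inequalities and insert the third. Cauchy–Schwarz and Lemma 5 yield
$$(1+q)M_G\ge qc_0(G)+G(\bar x,\bar x)-b\big(\|x-v\|_N\|x-u\|_N+\|v-\bar x\|_N\|u-\bar x\|_N\big).$$
The expression in parentheses equals $V$ by Lemma 4. Since $c_j(G)=c_j(F)-\xi V/2$ for all $j$, we obtain
$$(1+q)M_F\ge q\operatorname{avg}\mathcal L(x_k)+\mathcal L(\bar x)-(b-\xi/2)V.$$
Substitute this into $J_F=(1-s)\operatorname{avg}\mathcal L(x_k)+sM_F$, and use $1-s+\rho q=1-\rho$. ∎

### B.2 Proof of Lemma 3

Define
$$Q(x,y)=\frac\xi2\|x-x^*\|^2+\frac{\alpha-\xi}{2}\langle x-x^*,y-x^*\rangle,\qquad H=F-\mathcal L^*-Q.$$
Then $H$ is convex in its second argument, and $H(y,y)\ge0$ by Assumption 3(a). Assumption 1(c) gives
$$H(x,y)\ge H(y,y)+\langle\tilde S(y),x-y\rangle,\qquad \tilde S(y)=S(y)-\frac{\xi+\alpha}{2}(y-x^*).\tag{5}$$
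The fields $\tilde S$ and $S$ differ by a gradient, so they have the same circulations.

**Bounding one epoch by a line integral.** For $0\le\sigma\le1-q$, let $y_\sigma=(1-\sigma)u_k+\sigma x_k$. By (2), this segment runs from $u_k$ to $u_{k+1}$. Convexity, inequality (5) and $H(y_\sigma,y_\sigma)\ge0$ give
$$\sigma H(x_k,x_k)+(1-\sigma)H(x_k,u_k)\ge H(x_k,y_\sigma)\ge(1-\sigma)\langle\tilde S(y_\sigma),x_k-u_k\rangle.$$
Divide by $1-\sigma$, integrate over $[0,1-q]$, and multiply by $\tau/n$. Since $\int_0^{1-q}\frac{\sigma}{1-\sigma}\,d\sigma=\log\frac1q-(1-q)$, the result is
$$\Big(\tau\log\frac1\lambda-s\Big)H(x_k,x_k)+sH(x_k,u_k)\ge\frac\tau n\int_{u_k}^{u_{k+1}}\langle\tilde S(y),dy\rangle.$$
Now $\tau\log(1/\lambda)\le1$ and $H(x_k,x_k)\ge0$. Also $M_H\ge\operatorname{avg}H(x_k,u_k)$ by convexity. Hence
$$J_H\ge\frac\tau n\operatorname{avg}\int_{u_k}^{u_{k+1}}\langle\tilde S(y),dy\rangle.$$

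**Bounding the circulation.** The polygon through the points $u_k$ is closed. Its circulation is therefore the sum of the circulations around the triangles $(\bar x,u_k,u_{k+1})$. Put
$$a_k=\sqrt{\|\tilde x_k\|^2\|w_k\|^2-\langle\tilde x_k,w_k\rangle^2}.$$
Since $u_k-\bar x=(q\tilde x_k+w_k)/(1+q)$, identity (2) shows that the $k$th triangle has area $\frac{1-q}{2(1+q)}a_k$. Assumption 3(b) then gives
$$J_H\ge-\rho\,\omega\operatorname{avg}a_k.$$

**Adding the quadratic part.** The function $Q$ is affine in $y$. By (2),
$$J_Q=\frac\alpha2\|\bar x-x^*\|^2+\frac V2\big(\rho\xi+(1-\rho)\alpha\big)+\rho\,\frac{\alpha-\xi}{2}\operatorname{avg}\langle\tilde x_k,w_k\rangle.$$
Cauchy–Schwarz in the plane gives
$$\frac{\alpha-\xi}{2}\langle\tilde x_k,w_k\rangle-\omega a_k\ge-\frac12\sqrt{(\xi-\alpha)^2+4\omega^2}\,\|\tilde x_k\|\|w_k\|.$$
By Lemma 4, $\operatorname{avg}\|\tilde x_k\|\|w_k\|\le V$. Substituting into $J_F=\mathcal L^*+J_H+J_Q$ proves the claim. ∎

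### B.3 Proof of Theorem 1

**Upper bound.** We have $\mathcal L(\bar x)\ge\mathcal L^*$, and Assumption 3(a) gives $\operatorname{avg}\mathcal L(x_k)\ge\mathcal L^*+\alpha V/2$. Lemma 2 therefore yields
$$\mathcal L^*-J(\mathbf x)\le\frac V2\big[\rho(2b-\xi)-(1-\rho)\alpha\big].$$
By Lemma 3, we may replace $2b$ with $\kappa$. Now use $0\le V\le R^2$ and Lemma 1.

**Extremal instance.** Suppose that the right side of (1) is positive. Since $\rho<1/2$, we have $\kappa>\xi+\alpha$. Define
$$c=\frac{\alpha-\xi}{2}+\frac i2\sqrt{\kappa^2-(\alpha-\xi)^2}.$$
Then $|c|=\kappa/2\le b$ and $0\le\operatorname{Im}c\le\omega$.

Identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$. Let $\beta A$ act as multiplication by $c$ on the first factor and by $\operatorname{Re}c$ on the second. Let $\mathcal D(y)$ be the law of $\zeta+Ay$, where $\zeta$ is bounded with mean zero. Set $p_0=\mathcal D(0)$ and
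$$\ell(x,z)=\frac\xi2\|x\|^2+\beta\langle x,z\rangle.$$
Since $\|A\|_{\rm op}\le\gamma$ and $F$ is affine in $y$, Assumptions 1 and 2 hold. Also $\mathcal L(x)=\frac\alpha2\|x\|^2$, and the skew part of $\nabla S=\xi I+\beta A$ has norm $\operatorname{Im}c$. Thus Assumption 3 holds, with $\mathcal L^*=0$.

Choose $\theta$ with $W(\theta)=-\bar c/|c|$, and deploy $x_k=(Re^{ik\theta},0)$. The mean of the distribution entering epoch $k$ is
$$A\,\frac{q+W(\theta)}{1+q}\,x_k+O(q^{k-1}).$$
The average loss during epoch $k$ therefore converges to
$$R^2\Big[\frac\xi2+(1-\rho)\operatorname{Re}c+\rho\operatorname{Re}\big(cW(\theta)\big)\Big]=-\frac{R^2}{2}\big[\rho(\kappa-\xi)-(1-\rho)\alpha\big].$$
This gives equality in (1). ∎

## Appendix C. Proofs for Optimality of Fixed Decisions

### C.1 Proof of Proposition 1

Take $\mathcal Z=\mathcal X$, let $\mathcal D(y)$ be the point mass at $y$, and set
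$$\ell(x,z)=\langle S(z),x-z\rangle+K\|x-z\|^2+\varepsilon\|z\|^2.$$
For a large $K$ independent of $\varepsilon>0$, this loss is convex in each argument on $\mathcal X^2$. Assumptions 1 and 2 then hold, the retraining field is $S$, and $\mathcal L(x)=\varepsilon\|x\|^2$.

Orient the triangle so that its circulation is $-\Gamma<0$, and traverse its boundary in $N$ steps of equal arclength. Since $S$ is Lipschitz on $\mathcal X$, the quantity $\langle S(x_{k-j}),x_k-x_{k-j}\rangle$ differs from the integral of $S$ along the intervening $j$ steps by $O(j^2/N^2)$, uniformly in $j$ and $k$. As $k$ ranges over a period, these arcs cover the boundary $j$ times. Hence
$$c_j(F)\le-j\Gamma/N+O(j^2/N^2)+\varepsilon R^2\qquad(j\ge0).$$
Summing with weights $(1-\lambda)\lambda^j$ gives
$$J(\mathbf x)\le-\tau\Gamma/N+O(N^{-2})+\varepsilon R^2.$$
Choose $N$ large and then $\varepsilon$ small, so that $J(\mathbf x)<0\le\mathcal L^*$. ∎

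### C.2 Proof of Corollary 2

Lemma 2 gives $N(J(\mathbf x)-\mathcal L^*)\ge\mathcal R/(1+\lambda)$.

For the other direction, periodicity gives $\operatorname{avg}F(\bar x,x_{k-j})=\operatorname{avg}F(\bar x,x_k)$. Thus (4) implies
$$c_j(F)-c_0(F)\le b\operatorname{avg}\|x_k-\bar x\|\|x_{k-j}-x_k\|\le2bV.$$
It follows that $J(\mathbf x)\le c_0(F)+2\lambda bV$. Since $NV\le2\mathcal R/\alpha$, we obtain
$$N(J(\mathbf x)-\mathcal L^*)\le(1+4\lambda b/\alpha)\mathcal R.$$
Finally, Lemma 1 and Corollary 1 give $|C_N(\mathbf x)-NJ(\mathbf x)|\le B$ and $|\inf C_N-N\mathcal L^*|\le B$. ∎

## Appendix D. Proofs for the Structure of Profitable Schedules

### D.1 Proof of Theorem 2

Write $c_j=c_j(F)$. For $n=1$ we have $J(\mathbf x)=(1-\lambda)\sum_{j\ge0}\lambda^jc_j$, and reversal replaces $c_j$ by $c_{-j}$. Jensen's inequality, applied to each argument of $F$ in turn, gives
$$\operatorname{avg}\mathcal L(u_k)\le(1-\lambda)^2\sum_{i,j\ge0}\lambda^{i+j}c_{j-i}=\frac{1-\lambda}{1+\lambda}\sum_{j\in\mathbb Z}\lambda^{|j|}c_j.$$
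Therefore
$$J(\mathbf x)+J(\mathbf x^{\rm rev})\ge(1-\lambda)\operatorname{avg}\mathcal L(x_k)+(1+\lambda)\operatorname{avg}\mathcal L(u_k)\ge2\mathcal L^*.$$
Taking expectations proves the claim for random schedules.

Suppose that $\mathbf x$ takes only the values $y$ and $y'$. The sequences $x_k$ and $x_{k-j}$ take the value $y$ equally often in a period. Hence $(x_k,x_{k-j})$ equals $(y,y')$ exactly as often as it equals $(y',y)$. Thus $c_j=c_{-j}$, and $J(\mathbf x)=J(\mathbf x^{\rm rev})\ge\mathcal L^*$. ∎

### D.2 Proof of Theorem 3

**Construction.** Let $\psi=\mathrm{id}+\tau(\mathrm{id}-\Phi^{-1})$. For small $\eta$, this is a diffeomorphism with $\psi(\Omega)\subseteq\mathbb B$, and its inverse $a$ satisfies $\|a-\mathrm{id}\|_{C^2}=O(\eta)$. Every closed set is the zero set of a smooth nonnegative function. Choose such a function $\chi$ for $\psi(\Omega)$, scaled so that $\|\nabla^2\chi\|_{\rm op}\le\eta$ on $\mathbb B$. Define
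$$\ell(x,z)=\|a(x)\|^2-2\langle a(x),z\rangle+\frac{2}{1+\lambda}\langle x,z\rangle-\frac{1-\lambda}{1+\lambda}\|x\|^2+\chi(x).$$

This loss is affine in $z$, so Assumption 2 holds. On $\mathbb B\times\mathbb B$, its second derivatives are within $O(\eta)$ of those of $\frac{2\lambda}{1+\lambda}(\|x\|^2-\langle x,z\rangle)$. Assumption 1 therefore holds with
$$\gamma=1,\qquad\beta=\frac{2\lambda}{1+\lambda}+O(\eta),\qquad\xi=\frac{4\lambda}{1+\lambda}-O(\eta).$$
For small $\eta$, we have $2\gamma\beta\le(1+\varepsilon)\xi$.

**Optimal value.** The means obey $m_t=\lambda m_{t-1}+(1-\lambda)x_t$. Expanding $\lambda^2\|m_{t-1}\|^2=\|m_t-(1-\lambda)x_t\|^2$ gives
$$\mathbb E_{z\sim p_t}\ell(x_t,z)=g_t+\frac{\lambda^2}{1-\lambda^2}\big(\|m_t\|^2-\|m_{t-1}\|^2\big),$$
where $g_t=\|a(x_t)-m_t\|^2+\chi(x_t)\ge0$. The second term telescopes, so the optimal value is at least zero.

Take an orbit $\hat m_t$ of $\Phi$ in $\Omega$ and deploy $x_t=\psi(\hat m_t)$. Then $\hat m_t=\lambda\hat m_{t-1}+(1-\lambda)x_t$, so $m_t-\hat m_t=\lambda^t(m_0-\hat m_0)$ and $g_t\to0$. The optimal value is therefore zero, and (a) is equivalent to $\frac1T\sum_{t\le T}g_t\to0$.

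**Optimal sequences.** Let $h_t$ be the summand in (b). We have $g_t=0$ exactly when $x_t=\psi(m_t)$ and $m_t\in\Omega$. Moreover,
$$x_t-\psi(m_t)=\tau\big(\Phi^{-1}(m_t)-m_{t-1}\big).$$
Thus $g_t$ and $h_t$ are continuous nonnegative functions of $(x_t,m_{t-1})\in\mathbb B\times\mathbb B$ with the same zero set. By compactness, for each $\delta>0$ there is $K$ such that $g_t\le\delta+Kh_t$ and $h_t\le\delta+Kg_t$. The averages of $g_t$ therefore tend to zero if and only if those of $h_t$ do. ∎
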